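# Horizon-Free Identifiability from Hard Preferences in Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A *hard preference* tells a learner which of two trajectories has the larger return, and nothing about the size of the gap. Such feedback is known not to identify the optimal policy of a stochastic environment. We show that the resulting loss does not grow with the horizon. Suppose that any trajectory can be joined to any other within $D$ steps. Then hard preferences determine all returns, up to a common scale and shift, with error $O(D)$. This holds for arbitrary non-stationary rewards in $[0,1]$, and it is tight. We give a polynomial-time algorithm, Ord-ReL, that attains this error with $O(SAH\log(SAH))$ comparisons, where $S,A,H$ count states, actions and stages. This number is optimal when $SA$ is polynomial in $H$. Adaptivity is essential, since polynomially many comparisons fixed in advance can leave a loss of $\Omega(H)$. Finally, in an unknown mixing environment where only executed trajectories can be compared, a variant of Ord-ReL learns a policy whose suboptimality is polylogarithmic in $H$.

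## 1 Introduction

Much of Reward Learning (ReL) relies on comparisons between trajectories [1]. An annotator sees two trajectories and picks one, and the learner fits a reward that is later used for planning.

Planning under stochastic dynamics requires *cardinal* information. To choose between a sure outcome and a gamble, we must know by how much one outcome beats another. Most theory obtains this information from the annotator's errors, by assuming that the probability of a choice is a known function of the gap between the returns [2, 3, 4]. Without that assumption we are left with an ordering of the trajectories. The reward is then only partially identifiable [5], and the optimal policy can be indeterminate [3].

These negative results do not say how much is lost. Lazzati and Metelli [6] introduced a way to measure it. The *uninformativeness* of some feedback for an application is the smallest loss that can be guaranteed against all rewards consistent with the feedback. They estimate it, for a given dataset, when the application is to assess the gap between two fixed policies. They also ask which feedback model should be assumed and which feedback should be collected.

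We answer both questions for planning from trajectory comparisons. Returns range over $[0,H]$, and one might expect an ordering to leave a constant fraction of this range undetermined. In fact, it leaves only the reward of a few steps undetermined, provided that no choice has irreversible consequences. The comparisons that carry this information are rare, but they can be found efficiently.

**Contributions.**

- We prove that the worst-case uninformativeness of hard preferences for planning is $\Theta(D)$, independently of $S$, $A$ and $H$ (Section 3).
- We present Ord-ReL, which uses $O(SAH\log(SAH))$ comparisons and returns one reward that attains this guarantee in all compatible environments. This is our main result. We also prove lower bounds for adaptive and non-adaptive learners (Section 4).
- We extend the method to unknown dynamics and comparisons between real rollouts (Section 5).

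Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Notation.** We write $[H]=\{1,\dots,H\}$ and $\|\cdot\|$ for the Euclidean norm. For a compact $X\subset\mathbb R^n$ and $r\in\mathbb R^n$, let
$$\operatorname{osc}_X(r)=\max_{x,x'\in X}\langle x-x',r\rangle .$$
Replacing $X$ by its convex hull $\operatorname{conv}X$ does not change this quantity.

**Markov Decision Processes (MDPs).** There are $S$ states, $A$ actions and $H$ stages, and $n=SAH\ge2$. A reward is a vector $r=(r_h(s,a))\in[0,1]^n$. A trajectory is a sequence $\omega=(s_h,a_h)_{h\in[H]}$, and $\Omega$ is the set of all such sequences. We identify $\omega$ with its indicator vector $d^\omega\in\{0,1\}^n$, so its return is $G(\omega;r)=\langle d^\omega,r\rangle$.

An environment consists of an initial state and a transition model $p$. A policy $\pi$ has visitation distribution $d^\pi$ and expected return $J^\pi(r)=\langle d^\pi,r\rangle$. Policies are Markov unless stated otherwise. Their visitation distributions form a compact convex set.

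**Trajectory graphs.** We may not want to show the annotator physically impossible trajectories. A *trajectory graph* has $H$ layers, whose nodes are state-action pairs, and edges between consecutive layers. Let $\Omega_0\subseteq\Omega$ be its set of paths through all layers. We assume that every node lies on such a path. An environment is *compatible* if it only generates trajectories in $\Omega_0$.

For $D\in[H]$, the graph is *$D$-connected* if every node of layer $h$ has a path to every node of layer $h+D$, whenever $h+D\le H$. The same then holds for all later layers. The setting of [6], where $\Omega_0=\Omega$, has $D=1$, and every environment is compatible with it.

**Reward Learning (ReL).** Let $r^\star$ be the unknown target reward. A *hard preference* is a true statement $G(\omega;r^\star)\ge G(\omega';r^\star)$. For a set $\mathcal F$ of such statements, the *feasible set* $\mathcal R_{\mathcal F}$ contains the rewards in $[0,1]^n$ that satisfy them all. If the application $g$ is planning in some environment, the uninformativeness [6] is
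$$\mathcal I_{\mathcal F,g}=\min_\pi\max_{r\in\mathcal R_{\mathcal F}}\Big(\max_{\pi'}J^{\pi'}(r)-J^\pi(r)\Big).$$

## 3 The Uninformativeness of Hard Preferences

Hard preferences cannot reveal the scale of the returns or a common shift. We measure accuracy modulo these two.

**Definition 1.** A reward $\hat r$ is a *$C$-proxy* of $r$ on $X$ if $\operatorname{osc}_X(r-\lambda\hat r)\le C$ for some $\lambda\ge0$.

Let $\hat r$ be a $C$-proxy of $r$ on $\Omega_0$. Suppose that $\hat\pi$ maximizes $J^\pi(\hat r)$ over some class of policies in a compatible environment. Every $\pi$ in the class then satisfies
$$J^\pi(r)-J^{\hat\pi}(r)\le\langle d^\pi-d^{\hat\pi},\,r-\lambda\hat r\rangle\le C.\tag{1}$$
One proxy therefore serves for planning, constrained planning and transfer.

**Theorem 1.** *Let the graph be $D$-connected, and let $\mathcal F$ contain all hard preferences between trajectories of $\Omega_0$.*

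1. *Any maximizer of $\operatorname{osc}_{\Omega_0}$ over $\mathcal R_{\mathcal F}$ is a $16D$-proxy on $\Omega_0$ of every $r\in\mathcal R_{\mathcal F}$. Hence $\mathcal I_{\mathcal F,g}\le16D$ for planning in every compatible environment.*
2. *For all $H\ge2$ and $D\in[H]$, there is such an instance with $S=3$, $A=2$ and $\mathcal I_{\mathcal F,g}\ge D/8$.*

When $\Omega_0=\Omega$, the loss is at most 16 at every horizon. This is the most that could be gained by assuming a noise model, or by asking for the policy comparisons of [6]. The choice of $\hat r$ matters, because the zero reward is always feasible.

The proof uses the following notion.

**Definition 2.** Rewards $r,r'$ are *$\tau$-concordant* on $X$ if there are no $x,x'\in X$ with $\langle x-x',r\rangle>\tau$ and $\langle x-x',r'\rangle<-\tau$.

**Lemma 2.** *If the graph is $D$-connected and $r,r'\in[0,1]^n$ are $\tau$-concordant on $\Omega_0$, then they are $(\tau+4D)$-concordant on $\operatorname{conv}\Omega_0$.*

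**Lemma 3.** *Let $X$ be compact and convex, and let $\tau,\tau'\ge0$. If $\hat r,r$ are $\tau$-concordant on $X$ and $\operatorname{osc}_X(\hat r)\ge\operatorname{osc}_X(r)-\tau'$, then $\hat r$ is a $(4\tau+\tau')$-proxy of $r$ on $X$.*

Lemma 2 holds because time can stand in for probability. Under any two given rewards, a fair coin flip between two trajectories can be imitated by following one of them up to a suitable stage and the other afterwards.

## 4 Ord-ReL: Finding the Informative Comparisons

Theorem 1 uses exponentially many comparisons. We now obtain the same guarantee, up to a constant, with a nearly linear number.

### 4.1 The Setting

The learner knows the graph and adaptively submits pairs from $\Omega_0$. We record an *answer* as the vector $z=d^\omega-d^{\omega'}$, where $\omega$ is the trajectory declared at least as good. Let $\eta=(30n)^{-9}$. We only require that $\langle z,r^\star\rangle\ge-\eta/2$, so near-ties may be resolved adversarially. Define
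$$\mathcal R=\{r\in[0,1]^n:\ \langle z,r\rangle\ge-\eta/2\text{ for every answer }z\text{ of the run}\}.$$
This set contains $r^\star$. It also contains $\mathcal R_{\mathcal F}$ when the answers $\mathcal F$ are exact. Running times count arithmetic operations, and matrix factorizations are treated as exact.

### 4.2 Ord-ReL

**Centering.** A *centering* of a polytope $P\subset\mathbb R^m$ consists of a point $c\in P$ and a positive definite matrix $\Sigma$ such that, with $\sigma(x)=\|\Sigma^{1/2}x\|$:

- **(C1)** $\|\Sigma^{-1/2}(\theta-c)\|\le4m$ for all $\theta\in P$;
- **(C2)** for $x\ne0$, the halfspace $\{\theta:\langle x,\theta-c\rangle\ge-\sigma(x)/10\}$ contains at most $4/5$ of the volume of $P$;
- **(C3)** $\sigma(x)\le2\max_{\theta\in P}|\langle x,\theta\rangle|$ for all $x$.

An approximate centroid and covariance matrix have these properties (Appendix C.1).

The algorithm maintains a polytope $P$, initially $[-1,2]^n$, with a centering $(c,\Sigma)$. An answer $z$ is *productive* if $\langle z,c\rangle\le\eta$ and $\sigma(z)\ge20\eta$. To *cut* with a productive answer is to add the constraint $\langle z,r\rangle\ge-\eta$ to $P$ and recompute the centering. The remaining parameters are
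$$N=\frac{4H^2}{\eta},\quad k=\lfloor\log_2N\rfloor+1,\quad m=\min\{n,5DkSA\},\quad \epsilon=D,\quad \eta'=\frac{\epsilon}{1000m}.$$

**Phase 1: binning.** Round the entries of $c$ down to multiples of $\eta/H$, obtaining $\tilde c$. Group the paths into *bins* according to $G(\omega;\tilde c)$. For each bin and each row $v$ of $\Sigma^{1/2}$, find the paths of the bin that maximize and minimize $\langle v,d^\omega\rangle$. Dynamic programming over nodes and partial sums of $\tilde c$ does this.

If two such values differ by at least $20\eta$, compare the two paths, cut, and repeat the phase. Otherwise, take one representative $\omega_j$ from each nonempty bin.

**Phase 2: compression.** Let $z_j=d^{\omega_j}-d^{\omega_1}$ and $y_j=\Sigma^{1/2}z_j$. Using the singular value decomposition, find $Q\in\mathbb R^{n\times m}$ with orthonormal columns that minimizes $\sum_j\|y_j-QQ^\top y_j\|^2$. Define
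$$f_j(\theta)=\langle z_j,c\rangle+\langle Q^\top y_j,\theta\rangle,\qquad P'=\{\theta\in[-5n,5n]^m:\ |f_j(\theta)|\le2H\ \ \forall j\}.$$
Compute a centering $(c',\Sigma')$ of $P'$, with norm $\sigma'$, and group the representatives according to $\lfloor f_j(c')/\eta'\rfloor$.

If some $\omega_i,\omega_j$ in one group have $\sigma'(Q^\top(y_i-y_j))\ge20\eta'$, compare them. Calling the winner $\omega_i$, add $f_i-f_j\ge-\eta'$ to $P'$, recenter, regroup and repeat. When no such pair exists, keep one *survivor* from each group.

**Phase 3: ranking.** Build a list $\ell_1,\dots,\ell_q$ of trajectories, the *ladder*, whose elements we call rungs. It is initially empty. For each survivor $\omega$, let $i$ be the largest index with $G(\ell_i;c)\le G(\omega;c)$, or $0$ if there is none. Compare $\omega$ with $\ell_i$ and with $\ell_{i+1}$, where these exist.

- If the answers place $\omega$ between them, insert it there.
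- Otherwise some answer $z$ has $\langle z,c\rangle\le0$. If $z$ is productive, cut $P$ and try $\omega$ again. If it is not, attach $\omega$ to the rung involved in $z$, without inserting it.

**Output.** For each ordered pair $(i,j)$, solve a linear program to find $r_{ij}\in\mathcal R$ maximizing $G(\ell_i;r)-G(\ell_j;r)$. Return the candidate $\hat r$ with the largest $\operatorname{osc}_{\Omega_0}$.

### 4.3 Theoretical Analysis

**Theorem 4.** *Let the graph be $D$-connected and let $\delta\in(0,1)$. With probability at least $1-\delta$, Ord-ReL runs in time $\operatorname{poly}(n,\log(1/\delta))$, asks for*
$$O\big(SAH\log(SAH)\big)$$
*comparisons, and returns an $18D$-proxy on $\Omega_0$ of every $r\in\mathcal R$. In particular, exact answers $\mathcal F$ satisfy $\mathcal I_{\mathcal F,g}\le18D$ for planning in every compatible environment.*

*Proof sketch.* Each cut removes a constant fraction of the volume of $P$, so there are $O(n\log n)$ cuts. After Phase 1, paths in one bin have almost equal returns under all of $\mathcal R$, but there are too many bins to sort.

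The main step shows that the remaining uncertainty is governed by only $O(D\log n)$ stages. Otherwise, independent local modifications would produce more distinguishable paths than there are bins. Phase 2 exploits this low dimension to reduce the list to $O(n\log n)$ survivors. Phase 3 ranks them at a constant amortized cost each. All rewards in $\mathcal R$ are then concordant, and Lemmas 2 and 3 apply. ∎

**Noisy annotators.** Suppose that each answer is independently correct with probability at least $1/2+\beta$ whenever the returns differ by more than $\eta/2$. A majority over $O(\beta^{-2}\log(n/\delta))$ repetitions then meets the requirement of Section 4.1, except with probability $\delta$. The error probabilities may depend on the pair in any unknown way.

### 4.4 Lower Bounds

Both results below take $\Omega_0=\Omega$ and exact answers.

**Theorem 5.** *Let $SA\ge2$, $C>0$, and let $H>2C$ be even. Suppose that, for every $r^\star$, an algorithm asks for at most $T$ comparisons and returns a $C$-proxy of $r^\star$ on $\Omega$ with probability at least $1/2$. Then*
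$$T\ge\frac{(SA-1)H}{2}\log_2\frac{H}{66C}-1.$$

So, for computing a proxy, the count in Theorem 4 is optimal up to a constant factor when $H$ is large and $SA\le H^{O(1)}$.

**Theorem 6.** *Let $S=3$, $H\ge2$, $A\ge4H$, $T\ge1$ and $t=\lceil\log(2T)/\log(A/(2H))\rceil$. There is a planning application $g$ such that, for any $T$ pairs fixed in advance, some $r^\star$ yields answers $\mathcal F$ with*
$$\mathcal I_{\mathcal F,g}\ge\frac{H-1}{32t}.$$

With $A=2H^2$, every non-adaptive design of polynomial size leaves a loss of $\Omega(H)$. On the same instances Ord-ReL leaves a loss of at most 18.

## 5 Learning from Rollouts Only

Ord-ReL chooses which paths to display. We now adopt the stricter protocol of [3]: the dynamics are unknown, and only executed trajectories may be compared. Connectivity is replaced by a probabilistic counterpart.

**Assumption 1 (Doeblin's condition).** There are $\kappa>0$ and distributions $\nu_h$ on the states such that $p_h(s'\mid s,a)\ge\kappa\,\nu_h(s')$ for all $h,s,a,s'$.

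**Theorem 7.** *Under Assumption 1, an algorithm that knows neither $p$ nor $\kappa$ achieves the following with probability at least $1-\delta$. It uses $\operatorname{poly}(n,\log(1/\delta))$ episodes and time, and $O(n(H+\log n))$ comparisons between executed trajectories. It returns a policy $\hat\pi$ with*
$$\max_\pi J^\pi(r)-J^{\hat\pi}(r)=O\big(\kappa^{-3}\log^2(2H)\big)\qquad\text{for every }r\in\mathcal R.$$

For fixed $\kappa$, this is far below the fluctuations of a single rollout, which can be of order $\sqrt H$.

*Proof sketch.* In Phase 1 we replace the search for a path by the search for a policy that generates it with non-negligible probability. The ladder then ranks almost all trajectories of every policy. Under Assumption 1, the mean and the median of a policy's return differ by a polylogarithmic amount. The median rung of a policy does not depend on the reward, so the ladder also ranks the policies. Lemma 3 concludes. ∎

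## 6 Conclusion

When trajectories can be recombined, their ordering determines their returns up to the reward of a few steps. A nearly linear number of adaptive comparisons suffices to extract this information.

**Limitations and future work.** The polynomial running time has a high degree, and the annotator must resolve small gaps. We do not know whether the logarithmic factors in Theorem 7, or its extra factor $H$ in the number of comparisons, are necessary. The number of rounds of adaptivity required is also open.

## A Additional Related Work

**Works on preference-based RL.** Skalse et al. [5] study the exact invariances of comparisons. Wang et al. [3] show that the optimal policy can be indeterminate if comparisons are noiseless or the link function is unknown. Other works avoid a link function by assuming that better policies win comparisons more often [7], or by changing the solution concept [8]. We keep the expected return as the objective and bound the indeterminacy.

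**Works that obtain cardinal from ordinal information.** Conjoint measurement proves that additive utilities are unique up to scale and shift under solvability axioms [9], which generally fail on finite sets. Theorem 1 is a finite, quantitative counterpart.

The closest learning result is due to Bhatia et al. [10]. They estimate utilities to relative accuracy $O(1/K)$ from comparisons of $K$-tuples, by repeating items within a tuple. That idea applies to stationary rewards when all sequences may be compared. In our setting each reward entry appears at most once in a trajectory, and the graph restricts which entries appear together.

Ge et al. [11] learn linear utilities from queries chosen in a continuum. The point location method of [12] would require comparing one gap between returns with another, which hard preferences do not allow. We are not aware of an earlier horizon-free guarantee for non-stationary rewards.

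**Techniques.** For $D=1$, Lemma 2 is a rounding statement of Shapley–Folkman type [13]. Its proof combines a one-cut argument in the spirit of [14] with the standard passage from approximate midconvexity to approximate convexity [15]. The cuts follow [16], and discarding thin directions appears in [17]. Phase 3 is a cutting-plane version of Fredman's idea of charging comparisons to the shrinkage of the set of candidate orders [18].

## B Proofs for Section 3

For $\omega,\omega'\in\Omega_0$ and $0\le t\le H$, a *splice at $t$* is a path that agrees with $\omega$ at all stages $\le t$ and with $\omega'$ at all stages $\ge t+D$. We take it to be $\omega'$ if $t=0$, and $\omega$ if $t+D>H$. In the other cases it exists by $D$-connectivity.

### B.1 Proof of Lemma 2

For $x\in\mathbb R^n$, let $u(x)=(\langle x,r\rangle,-\langle x,r'\rangle)$. Inequalities in $\mathbb R^2$ are coordinatewise.

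*Midpoints.* Fix $\omega,\omega'\in\Omega_0$ and let $\mu=(u(\omega)+u(\omega'))/2$. Let $\chi_t\in\Omega$ follow $\omega$ up to stage $t$ and $\omega'$ afterwards. Write $(a_t,b_t)=u(\chi_t)-\mu$.

The number $a_t-b_t$ takes opposite values at $t=0$ and $t=H$, and changes by at most 2 in each step. Hence $|a_t-b_t|\le1$ for some $t$. Exchanging $\omega$ and $\omega'$ negates $(a_t,b_t)$, so we may assume $a_t+b_t\ge0$. Then $a_t,b_t\ge-1/2$.

A splice $\omega''$ at $t$ differs from $\chi_t$ in at most $D-1$ stages. Therefore
$$u(\omega'')\ge\mu-(D,D).\tag{2}$$

*Mixtures.* For $y\in\mathbb R^2$, let $\Psi(y)=\min_{\omega\in\Omega_0}\max_i(y_i-u_i(\omega))$. This function is continuous, nondecreasing in each coordinate, and nonpositive on $u(\Omega_0)$. By (2),
$$\Psi\Big(\frac{y+y'}2\Big)\le\frac{\Psi(y)+\Psi(y')}2+D.$$
Let $M$ be the maximum of $\Psi$ on a segment with endpoints in $u(\Omega_0)$. The maximizer is the midpoint of an endpoint and another point of the segment. Thus $M\le M/2+D$, so $M\le2D$.

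Any point of the polygon $u(\operatorname{conv}\Omega_0)$ can be moved in direction $(1,1)$ until it lies on such a segment. So $\Psi\le2D$ on the polygon. In other words, every $x\in\operatorname{conv}\Omega_0$ has a path $\omega$ with
$$G(\omega;r)\ge\langle x,r\rangle-2D,\qquad G(\omega;r')\le\langle x,r'\rangle+2D.$$

Suppose that $x,x'$ violate $(\tau+4D)$-concordance. Apply the last statement to $x$, and to $x'$ with $r,r'$ exchanged. The two resulting paths violate $\tau$-concordance. ∎

### B.2 Proof of Lemma 3

The set $Z=\{(\langle x-x',\hat r\rangle,\langle x-x',r\rangle):x,x'\in X\}$ is convex and symmetric. It misses the open quadrant $\{(u,w):u>\tau,\ w<-\tau\}$.

Separate the two sets by a nonzero functional $au-bw$ that is larger on the quadrant. It is bounded below there, so $a,b\ge0$. Normalize so that $a+b=1$. The infimum on the quadrant is then $\tau$, which gives
$$\operatorname{osc}_X(a\hat r-br)\le\tau.$$

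If $b\ge1/2$, take $\lambda=a/b$, with error at most $2\tau$.

Otherwise let $\beta=b/a<1$, so that $\operatorname{osc}_X(\hat r-\beta r)\le2\tau$. Then
$$\operatorname{osc}_X(r)-\tau'\le\operatorname{osc}_X(\hat r)\le\beta\operatorname{osc}_X(r)+2\tau.$$
Hence $(1-\beta)\operatorname{osc}_X(r)\le2\tau+\tau'$. The triangle inequality gives $\operatorname{osc}_X(r-\hat r)\le4\tau+\tau'$. ∎

### B.3 Proof of Theorem 1

Any two rewards in $\mathcal R_{\mathcal F}$ are $0$-concordant on $\Omega_0$. Part 1 follows from Lemma 2, Lemma 3 with $\tau=4D$ and $\tau'=0$, and (1).

For part 2, first let $D\ge2$. At stage 1, action 1 leads to state 2, and action 2 leads to state 1 or 3 with equal probability. The state then stays fixed through stage $D$, and it equals 1 from stage $D+1$ on. The graph of possible trajectories is $D$-connected.

Let $r^u$ pay $0,u,1$ in states $1,2,3$ at stages $2,\dots,D$, and zero elsewhere. If $r^\star=r^{1/2}$, both $r^0$ and $r^1$ are feasible. Action 1 loses $(D-1)/2$ under $r^0$, and action 2 loses the same under $r^1$. So $\mathcal I_{\mathcal F,g}\ge(D-1)/4\ge D/8$.

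For $D=1$, use the instance for $D=2$ with $\Omega_0=\Omega$. Only stage 2 carries reward, so $r^0$ and $r^1$ remain feasible. ∎

## C Proof of Theorem 4

### C.1 Centerings and Cuts

We use three published facts about a convex body in $\mathbb R^m$.

1. If its uniform distribution has mean zero and identity covariance, it lies in the ball of radius $m+1$ around the origin [19].
2. In that position, a halfspace containing a point at distance $t$ from the origin contains at least a fraction $1/e-t$ of its volume [16].
3. Given a membership oracle and inner and outer balls of polynomially bounded ratio, sampling finds in polynomial time, with high probability, a pair $(c,\Sigma)$ with $c$ in the body, $\mathrm{Cov}/2\preceq\Sigma\preceq2\,\mathrm{Cov}$ and $\|\Sigma^{-1/2}(c-\text{centroid})\|\le0.01$ [16, 20].

Property (C1) follows from $\sqrt2(m+1)+0.01\le4m$, and (C2) from $1/e-0.11\sqrt2>1/5$. Property (C3) follows from $\Sigma\preceq2\,\mathrm{Cov}$.

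All our polytopes contain balls of inverse polynomial radius, as shown below, and linear programming finds such a ball. We condition on all centerings being correct.

**Lemma 8.** *At all times $\mathcal R\subseteq P$, and $P$ is cut $O(n\log n)$ times.*

*Proof.* Every answer has $\|z\|_1\le2H$. So $P$ contains the cube of half-side $\eta/(4H)$ around each point of $\mathcal R$, including $r^\star$.

A productive answer satisfies $-\eta\ge\langle z,c\rangle-\sigma(z)/10$. By (C2), its cut keeps at most $4/5$ of the volume. There are thus at most $n\log_{5/4}(6H/\eta)$ cuts. ∎

### C.2 The Uncertainty Left by Phase 1

Since $c\in[-1,2]^n$ and $1/\eta$ is an integer, there are at most $3H^2/\eta+1\le N$ bins. The difference $z$ of two paths in one bin satisfies $|\langle z,c\rangle|\le\eta$. Also, $|\langle v,z\rangle|\le\sigma(z)$ for every row $v$ of $\Sigma^{1/2}$. So every answer in Phase 1 is productive, and the phase terminates.

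Let $\gamma=20\sqrt n\,\eta$. At termination, every such difference satisfies
$$\sigma(z)\le\gamma,\qquad|\langle z,r\rangle|\le\eta+4n\gamma\le81n^{3/2}\eta\quad\forall r\in\mathcal R,\tag{3}$$
where the second bound uses (C1).

**Lemma 9.** *After Phase 1, there is a subspace $U$ of dimension at most $m$ such that every difference of two paths is within distance $H\gamma$ of $U$ in the norm $\sigma$.*

*Proof.* For $0\le t<H$, call a vector *$t$-local* if it is the difference of two paths that agree outside stages $t+1,\dots,t+D$.

Start from $U_0=\{0\}$. At step $j$, choose a $t_j$-local vector $w_j$ at $\sigma$-distance more than $\gamma$ from $U_{j-1}$, if one exists. Obtain $U_j$ by adding all coordinate directions of the stages $t_j-2D+1,\dots,t_j+3D$ that lie in $[H]$. Every $t$-local vector with $|t-t_j|\le2D$ lies in $U_j$. So the chosen times differ pairwise by more than $2D$.

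Suppose that the process runs for $k$ steps, and write $w_j=d^{\omega_j^1}-d^{\omega_j^0}$. For $b\in\{0,1\}^k$, construct a path $\omega_b$ as follows.

- On stages $t_j,\dots,t_j+D+1$, within $[H]$, follow $\omega_j^{b_j}$. The nodes at stages $t_j$ and $t_j+D+1$ do not depend on $b_j$.
- If $t<t'$ are consecutive chosen times, then $t'-(t+D+1)\ge D$. Join the two pieces by a path that does not depend on $b$.
- Before the first piece and after the last, follow the corresponding path $\omega_j^0$.

Then $d^{\omega_b}=d^{\omega_{\mathbf 0}}+\sum_jb_jw_j$. Since $2^k>N$, there are $b\ne b'$ whose paths share a bin. Let $j$ be the largest index where $b$ and $b'$ differ. The difference of the two paths is $\pm w_j$ plus an element of $U_{j-1}$. Its $\sigma$-norm exceeds $\gamma$, contradicting (3).

The process therefore stops before step $k$. The final subspace $U$ has dimension at most $\min\{n,5DkSA\}$, and every local vector is within $\gamma$ of it.

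Finally, let $\omega^{(t)}$ be splices of arbitrary paths $\omega,\omega'$. Then
$$d^\omega-d^{\omega'}=\sum_{t=0}^{H-1}\big(d^{\omega^{(t+1)}}-d^{\omega^{(t)}}\big),$$
and the term with index $t$ is $t$-local. ∎

### C.3 Phases 2 and 3

We say that a ladder *$\rho$-ranks* a set $X$ if there is a map $x\mapsto i(x)$ such that, for all $r\in\mathcal R$,
$$|\langle x,r\rangle-G(\ell_{i(x)};r)|\le\rho\quad\forall x\in X,\qquad G(\ell_i;r)\le G(\ell_j;r)+\rho\quad\forall i\le j.$$

**Lemma 10.** *Let $1\le\epsilon\le H$ and $1\le m\le n$. Suppose that there are at most $N$ representatives, and that all $y_j$ lie within Euclidean distance $H\gamma$ of a subspace of dimension at most $m$. Then Phases 2 and 3 use $O(n\log n+mH/\epsilon)$ comparisons, and the ladder $(\epsilon/10)$-ranks the representatives.*

*Proof. Compression error.* By the choice of $Q$, each $\|y_j-QQ^\top y_j\|$ is at most $H\gamma\sqrt N=40H^2\sqrt{n\eta}$.

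For $r\in\mathcal R$, let $\theta(r)=Q^\top\Sigma^{-1/2}(r-c)$, with $(c,\Sigma)$ as at the end of Phase 1. By (C1), $\|\theta(r)\|\le4n$, and
$$|\langle z_j,r\rangle-f_j(\theta(r))|=|\langle y_j-QQ^\top y_j,\ \Sigma^{-1/2}(r-c)\rangle|\le160n^{7/2}\sqrt\eta\le\frac{\eta'}{10}.\tag{4}$$
The last step uses $160\cdot30^{-9/2}<10^{-4}$ and $\eta'\ge10^{-3}/n$.

*Cost of Phase 2.* By (C3), $\|y_j\|\le6H$. On the ball of radius $\eta'/(48H)$ around $\theta(r)$, each $f_j$ is therefore within $\eta'/8$ of $f_j(\theta(r))$.

By (4), this ball lies in the initial $P'$. It also satisfies every added constraint, because $\eta/2+2\eta'/10+2\eta'/8\le\eta'$. As in Lemma 8, each added constraint keeps at most $4/5$ of the volume. Phase 2 thus uses $O(m\log n)$ comparisons.

*Outcome of Phase 2.* Since $|f_j(c')|\le2H$, there are at most $4H/\eta'+2=O(mH/\epsilon)$ survivors. Consider two representatives in one final group. By (C1) for $P'$ and by (4), their returns under any $r\in\mathcal R$ differ by at most
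$$\eta'+4m\cdot20\eta'+\eta'/5\le82m\eta'=0.082\,\epsilon.$$

*Phase 3.* Each attempt uses at most two comparisons, and it either places a survivor or cuts $P$. Lemma 8 gives the stated count.

If a survivor is attached to a rung, the relevant answer has $\langle z,c\rangle\le0$ and $\sigma(z)<20\eta$. By (C1), all $r\in\mathcal R$ then satisfy $-\eta/2\le\langle z,r\rangle\le80n\eta$. So each representative is within $0.082\epsilon+80n\eta\le\epsilon/10$ of a fixed rung.

Adjacent rungs have always been compared, with the upper one winning. Hence $G(\ell_i;r)\le G(\ell_j;r)+q\eta/2$ for $i\le j$. Since $q\le4002n^2$, we have $q\eta/2\le\epsilon/10$. ∎

### C.4 From the Ladder to the Proxy

**Lemma 11.** *If the ladder $\rho$-ranks a compact set $X$, then any two rewards in $\mathcal R$ are $3\rho$-concordant on $X$. Moreover, $\max_{i,j}\operatorname{osc}_X(r_{ij})\ge\operatorname{osc}_X(r)-4\rho$ for all $r\in\mathcal R$.*

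*Proof.* If $i(x)\le i(x')$, then $\langle x-x',r\rangle\le3\rho$ for all $r\in\mathcal R$. Otherwise $\langle x-x',r\rangle\ge-3\rho$ for all $r\in\mathcal R$. This proves concordance.

Let $x,x'$ attain $\operatorname{osc}_X(r)$, and set $i=i(x)$ and $j=i(x')$. Then
$$\operatorname{osc}_X(r)\le G(\ell_i;r)-G(\ell_j;r)+2\rho\le G(\ell_i;r_{ij})-G(\ell_j;r_{ij})+2\rho\le\operatorname{osc}_X(r_{ij})+4\rho.\qquad∎$$

*Proof of Theorem 4.* Lemma 9 supplies the hypothesis of Lemma 10, with the subspace $\Sigma^{1/2}U$. Since $\epsilon=D$, we have $mH/\epsilon\le5kn=O(n\log n)$. Together with Lemma 8, this bounds the number of comparisons.

By (3) and Lemma 10, the ladder $(D/8)$-ranks $\Omega_0$. Lemmas 11 and 2 allow us to apply Lemma 3 on $\operatorname{conv}\Omega_0$, with $\tau=3D/8+4D$ and $\tau'=D/2$. The error is $4\tau+\tau'=18D$.

Since $N$ is polynomial in $n$, every step takes polynomial time. ∎

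## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5

Fix a state-action pair $o$. Consider the following family of rewards.

- At stages $h\le H/2$, the reward is 1 at $o$ and 0 elsewhere.
- At stages $h>H/2$, the reward is 0 at $o$. The other $q=(SA-1)H/2$ entries are free in $[0,1]$.

Suppose that $\hat r$ is a $C$-proxy of two members $r,r'$, with factors $\lambda\le\lambda'$. Some pair of trajectories has gap $H/2>C$ under both members, so $\lambda'>0$.

With $\beta=\lambda/\lambda'$, we get $\operatorname{osc}_\Omega(r-\beta r')\le2C$. The same pair of trajectories gives $(1-\beta)H/2\le2C$. Hence $\operatorname{osc}_\Omega(r-r')\le2C+(1-\beta)H\le6C$.

The oscillation on $\Omega$ is the sum of the oscillations of the stages, and $r-r'$ vanishes at $o$ in every stage. Thus $\|r-r'\|_1\le6C(SA-1)$.

An $\ell_1$-ball of radius $R$ in $\mathbb R^q$ has volume $(2R)^q/q!\le(2eR/q)^q$. One output is therefore correct for at most a fraction $(24eC/H)^q\le(66C/H)^q$ of the family.

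Fix a rule for breaking ties, and fix the randomness of the algorithm. It then has at most $2^T$ outputs. Averaging over a uniform member of the family and over the randomness gives $2^T(66C/H)^q\ge1/2$. ∎

### D.2 Proof of Theorem 6

Choose one special action $a_h^\star$ for each stage. Define $r^u$ by
$$r^u_h(1,a)=\tfrac12+u\,\mathbf 1\{a=a_h^\star\},\qquad r^u_h(2,a)=\tfrac12,\qquad r^u_h(3,a)=0.$$

Draw the special actions independently and uniformly. A fixed pair of trajectories uses the special action of a given stage with probability at most $2/A$. It does so in at least $t$ stages with probability at most $(2H/A)^t\le1/(2T)$. So we can fix special actions for which this happens in none of the $T$ pairs.

Let $u_0=1/(4t)$. Under $r^u$, each queried gap equals $M/2+uB$, where $M,B$ are integers independent of $u$ and $|B|<t$. Its sign is the same for all $u\in(0,u_0]$. If $r^\star=r^{u_0}$, then $r^{u_0/4}$ is also feasible.

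Consider the following environment, which depends only on $u_0$ and starts in state 3. Action 1 leads to state 1 with probability $1-u_0$, and to state 3 otherwise. Every other action leads to state 2. After this first transition the state never changes.

Under $r^u$, the best return after action 1 is $(H-1)(1-u_0)(1/2+u)$, and the other actions earn $(H-1)/2$. Since $u_0\le1/4$, action 1 is better by at least $(H-1)u_0/4$ when $u=u_0$. It is worse by at least that amount when $u=u_0/4$. Every policy thus loses at least $(H-1)u_0/8=(H-1)/(32t)$ under one of the two rewards. ∎

## E Proof of Theorem 7

### E.1 Means and Medians

We use the following consequence of [21, Theorem 2.6]. There is an absolute constant $c_0\ge1$ with this property. Let $L\ge1$, and let $Y_1,\dots,Y_H$ be centered and $L$-dependent, with finite third moments. If their sum $Y$ has variance $v^2>0$, then
$$\sup_x|\mathbb P(Y\le x)-\Phi(x/v)|\le c_0L^2v^{-3}\sum_h\mathbb E|Y_h|^3,\tag{5}$$
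where $\Phi$ is the standard normal distribution function.

**Lemma 12.** *Under Assumption 1, there is $C_\kappa=O(\kappa^{-3}\log^2(2H))$ such that, for every policy $\pi$ and $r\in[0,1]^n$, each of the events*
$$G(\omega;r)\le J^\pi(r)+C_\kappa,\qquad G(\omega;r)\ge J^\pi(r)-C_\kappa$$
*has probability at least $\frac12+\frac1{8\sqrt H}$ under $\pi$.*

*Proof.* Realize the chain $X_h=(s_h,a_h)$ as $X_h=F_h(X_{h-1},\xi_h)$ with independent variables $\xi_h$. By Assumption 1, we can let $\xi_h$ include a coin of bias $\kappa$ such that, on heads, $X_h$ does not depend on $X_{h-1}$. The first coin always shows heads.

Let $V_h(x)$ be the expected return from stage $h$ on, given $X_h=x$. The range of $V_h$ has length at most $1$ plus $1-\kappa$ times that of $V_{h+1}$, hence at most $1/\kappa$. The martingale differences
$$M_h=V_h(X_h)-\mathbb E[V_h(X_h)\mid\xi_1,\dots,\xi_{h-1}]$$
therefore satisfy $|M_h|\le1/\kappa$. Their sum is $G(\omega;r)-J^\pi(r)$.

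Set $L=\lceil\kappa^{-1}\ln(8H^{3/2})\rceil$. Let $Y_h=M_h$ if $h=1$ or one of the previous $L$ coins shows heads, and let $Y_h=0$ otherwise. This condition depends only on the past, so the $Y_h$ are still martingale differences. Each $Y_h$ is a function of $\xi_{h-L},\dots,\xi_h$, so the sequence is $L$-dependent.

The sum $Y$ equals $G(\omega;r)-J^\pi(r)$ except with probability $H(1-\kappa)^L\le1/(8\sqrt H)$. Its variance is $v^2=\sum_h\mathbb EY_h^2\le H/\kappa^2$. Since $|Y_h|\le1/\kappa$, the right side of (5) is at most $B/v$, where $B=c_0L^2/\kappa$.

- If $v<10B$, Chebyshev's inequality gives $\mathbb P(Y\le20B)\ge3/4$.
- If $v\ge10B$, use $\Phi(x)\ge1/2+0.3x$ on $[0,1]$ to get $\mathbb P(Y\le10B)\ge1/2+2B/v\ge1/2+2/\sqrt H$.

In both cases $\mathbb P(Y\le20B)\ge1/2+1/(4\sqrt H)$. The same holds for $-Y$. Take $C_\kappa=20B$. ∎

### E.2 The Algorithm

Let $\alpha=1/(48NnH)$. Exploration policies may depend on the history.

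**Estimating the dynamics.** We follow the R-max argument [22]. Call a triple $(h,s,a)$ familiar once it has been visited $M$ times, and estimate its transition from those visits. Set $\hat p$ arbitrarily on the other triples. For a suitable $M=\operatorname{poly}(n,\log(1/\delta))$, all estimates have $\ell_1$-error at most $\alpha/(4H)$ with high probability.

Under any policy, trajectories from $p$ and $\hat p$ can then be coupled to agree up to and including the first unfamiliar triple, except with probability $\alpha/4$.

While some policy reaches an unfamiliar triple with probability at least $\alpha/2$ under $\hat p$, execute it. It succeeds with probability at least $\alpha/4$, and at most $nM$ successes can occur. On termination, the trajectory laws of every policy under $p$ and $\hat p$ are within $\alpha$ in total variation.

**Phase 1 with rollouts.** To *seek* an event, compute a policy maximizing its probability under $\hat p$. If this probability is at least $2\alpha$, execute the policy until the event occurs. Each episode succeeds with probability at least $\alpha$. Otherwise declare the event *rare*. Its true probability is then at most $3\alpha$ under every policy.

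Given $(c,\Sigma)$, define bins on $\Omega$ as before. For each bin $b$, seek the event $\omega\in b$. If it is not rare, this produces a representative $\omega_b$.

For each row $v$ of $\Sigma^{1/2}$, round its entries down to multiples of $\eta/H$ to obtain $\tilde v$. For each bin that has a representative, seek the event
$$\omega\in b\quad\text{and}\quad|\langle\tilde v,d^\omega-d^{\omega_b}\rangle|\ge21\eta.$$
Rounding changes this inner product by at most $\eta$. So if the event occurs, comparing $\omega$ with $\omega_b$ gives a productive answer. In that case, cut and repeat the phase. The phase ends when all events of this second kind are rare.

By (C3), the entries of $v$ are bounded by 4 in absolute value. Each search is therefore a dynamic program of polynomial size, over the state and two rounded partial sums. Lemma 8 bounds the number of repetitions. With high probability, the total number of episodes is polynomial.

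**Remaining phases.** Run Phases 2 and 3 on the representatives, with $m=n$ and $\epsilon=1$. The subspace hypothesis of Lemma 10 holds trivially, so $O(n\log n+nH)$ comparisons are used. All compared trajectories have been executed.

Among the candidates $r_{ij}$, let $\hat r$ maximize $\max_\pi J^\pi-\min_\pi J^\pi$ under $\hat p$. Return an optimal policy $\hat\pi$ for $\hat r$ under $\hat p$.

### E.3 Correctness

Call a trajectory *covered* if it belongs to none of the rare events of the final repetition of Phase 1. There are at most $Nn$ such events. Under every policy, a trajectory is thus covered with probability at least $1-3\alpha Nn=1-1/(16H)$.

A covered trajectory differs from its representative by a vector $z$ with $|\langle z,c\rangle|\le\eta$ and $\sigma(z)\le22\sqrt n\,\eta$. By (C1), $|\langle z,r\rangle|\le89n^{3/2}\eta$ on $\mathcal R$. By Lemma 10, the ladder $(1/8)$-ranks the covered trajectories.

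Fix a policy $\pi$. Let $i_\pi$ be a median of $i(\omega)$ under $\pi$, conditional on $\omega$ being covered. This index does not depend on the reward.

Now fix $r\in\mathcal R$. The event that $\omega$ is covered and $i(\omega)\ge i_\pi$ has probability at least $1/2-1/(32H)$. By Lemma 12, it intersects the event $G(\omega;r)\le J^\pi(r)+C_\kappa$. A trajectory in the intersection gives
$$G(\ell_{i_\pi};r)\le G(\omega;r)+\tfrac14\le J^\pi(r)+C_\kappa+\tfrac14.$$
The symmetric argument gives $G(\ell_{i_\pi};r)\ge J^\pi(r)-C_\kappa-1/4$.

So the ladder $\rho$-ranks the convex set $X$ of visitation distributions, with $\rho=C_\kappa+1/4$. Expected returns under $\hat p$ and $p$ differ by at most $H\alpha$. Lemma 11 therefore gives the hypotheses of Lemma 3, with $\tau=3\rho$ and $\tau'=4\rho+4H\alpha$.

The proof of Lemma 3 produces a factor $\lambda\le1$, and $\hat\pi$ is $2H\alpha$-optimal for $\hat r$ under $p$. For every policy $\pi$ and every $r\in\mathcal R$, we conclude that
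$$J^\pi(r)-J^{\hat\pi}(r)\le4\tau+\tau'+2H\alpha\le16C_\kappa+5.\qquad∎$$
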